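# Where Submodular Reinforcement Learning Becomes PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In submodular reinforcement learning, an agent maximizes a submodular function of the states it visits. The known logarithmic hardness of this problem comes from deterministic instances, where an optimal policy is just a path. We show that stochastic transitions make approximation PSPACE-hard, and we locate the ratios at which this happens. Our setting is planning with known dynamics and explicit coverage rewards, measured against the best history-dependent policy.

In general, every constant ratio is PSPACE-hard. With curvature at most $c$, the complexity jumps from P to PSPACE-complete exactly at $1-c$. For bandit instances in which each action is erased with a fixed rational probability $\epsilon\in(0,1)$, we classify every ratio. Approximation is in P up to $1-1/e$, NP-complete from there up to an explicit $\alpha(\epsilon)$, and PSPACE-complete beyond it. For $\epsilon\le 1/2$, this threshold is $1-\epsilon+\epsilon^2$. Unless PSPACE = MA, polynomial-size policies cannot guarantee any of the PSPACE-hard ratios, however long one spends finding them.

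## 1 Introduction

Rewards for coverage, exploration and experiment design have diminishing returns. Prajapat et al. (2024) study them through submodular Markov decision processes (SMDPs). They prove nearly logarithmic hardness of approximation and present constant-factor guarantees in two settings: $1-1/e$ for bandit-like dynamics with noise $\epsilon$, and $1-c$ for rewards of curvature $c$.

Their hard instances are deterministic. In such an instance a good policy may be difficult to find, but it is easy to store and to execute. This leaves room for a natural hope: a recurrent network, given enough training, might come close to the optimum in every SMDP. NP-hardness says nothing about this hope. Ruling it out requires hardness for a class that is not believed to have short certificates. Our contributions are as follows.

**First,** we prove that general SMDPs are PSPACE-hard to approximate within any constant. Under quasi-polynomial reductions the same holds for a factor $\log^{1-\gamma}H$, where $H$ is the horizon (Section 3). **Second,** we determine the complexity of every ratio for bandits with coverage rewards and a fixed erasure probability. There are three phases, and the second transition occurs exactly at the adaptivity gap. For the uniform-noise bandits of Prajapat et al. with $\epsilon<1/e$, we locate this transition to within $\epsilon^2$ (Section 4). **Third,** we show that any constant improvement on $1-c$ is PSPACE-hard (Section 4). **Lastly,** assuming PSPACE $\ne$ MA, we deduce that these limits apply to all polynomial-size policies (Section 5).

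## 2 Preliminaries and Problem Statement

**Submodular MDP.** An SMDP has finite state and action sets $\mathcal V$ and $\mathcal A$, a fixed initial state, a horizon $H$ and transition kernels $P_h$. Its reward is a monotone submodular function $F$ of the visited pairs $s=(h,v)$. We write $J(\pi)$ for the expected reward of a policy, and OPT for the maximum of $J$ over history-dependent policies.

**Rewards.** Unless stated otherwise, $F$ is an *explicit coverage function*. The input lists a finite set $\Omega$ with nonnegative rational weights and a subset $D^s\subseteq\Omega$ for each $s$. Then $F(S)$ is the weight of $\bigcup_{s\in S}D^s$. The kernels are given as rational tables. We say that $F$ has *curvature at most $c$* if $F(S\cup\{s\})-F(S)\ge(1-c)F(\{s\})$ whenever $s\notin S$.

**Problem statement.** For $\rho\in(0,1]$, the promise problem $\mathrm{Gap}_\rho$ takes an SMDP and a rational target $J_0>0$. It asks us to distinguish
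$$\mathrm{OPT}\ge J_0\qquad\text{from}\qquad \mathrm{OPT}<\rho J_0 .$$
Depth-first backward induction over histories solves it in polynomial space. All our reductions are deterministic and many-one. The parameters $\epsilon,c\in(0,1)$ are fixed rationals.

## 3 General SMDPs: Theoretical Limits

**Theorem 1.** *For every constant $\rho\in(0,1]$, $\mathrm{Gap}_\rho$ is PSPACE-complete. For every $\gamma\in(0,1)$, the problem with $\rho=1/\log^{1-\gamma}H$ is PSPACE-hard under quasi-polynomial-time reductions.*

The proof is in Appendix C. The agent plays a game against nature, and every move launches nested copies of the same game. Each element of $\Omega$ follows a critical branching process through these copies. Consistent play gives every individual exactly one child, whereas inconsistent play creates variance and hence extinction.

The exponent is essentially optimal, since Rohwedder and Zenklusen (2026) give an $O(\log H)$-approximation in quasi-polynomial time.

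## 4 Exact Thresholds in Simplified Settings

In the *$\epsilon$-Bandit SMDP* of Prajapat et al., the agent may aim at any state. It arrives with probability $1-\epsilon$ and otherwise slips to a uniformly random other state. We use the same $\epsilon$ at every step and an initial state without reward. We first treat the case in which slips earn nothing.

**Definition 1** (Erasure bandit). An *$\epsilon$-erasure bandit* has $\mathcal V=\mathcal A\cup\{\bot\}$ and starts at $\bot$. From any state, action $a$ leads to $a$ with probability $1-\epsilon$ (a *success*) and to $\bot$ otherwise. The state $\bot$ covers nothing.

Set
$$p=1-\epsilon,\qquad r=\lfloor 1/p\rfloor,\qquad \alpha(\epsilon)=1-rp\,\epsilon^{\,r}.$$
Since $rp(1-p)^r\le (r/(r+1))^{r+1}<1/e$, we have $1-1/e<\alpha(\epsilon)<1$. For $\epsilon\le1/2$, the formula gives $\alpha(\epsilon)=1-\epsilon+\epsilon^2$.

**Theorem 2.** *On $\epsilon$-erasure bandits with explicit coverage rewards, $\mathrm{Gap}_\rho$ is*

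1. *in P for $\rho\le 1-1/e$;*
2. *NP-complete for $1-1/e<\rho\le\alpha(\epsilon)$;*
3. *PSPACE-complete for $\alpha(\epsilon)<\rho\le1$.*

With fair coins, for example, the ratio $3/4$ is NP-complete and every larger ratio is PSPACE-complete. Membership in NP comes from the following adaptivity gap.

**Proposition 1.** *Consider an $\epsilon$-erasure bandit whose reward is any monotone submodular function of the successful (time, action) pairs, with $F(\emptyset)=0$. Some fixed action sequence has value at least $\alpha(\epsilon)\,\mathrm{OPT}$. This factor is best possible.*

Proposition 1 and parts 1 and 2 are proved in Appendix A. Part 3 is our main technical result and takes three steps.

- We build a game for PSPACE in which, on a false instance, no accepted transcript predicts nature's coins much better than chance (Appendix B).
- We make this property checkable from answers of constant size (Appendix D.1).
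- We convert it into coverage on a randomly marked tree, losing nothing in the ratio (Appendices D.2 and D.3).

The hardness carries over to uniform slips.

**Corollary 1.** *On $\epsilon$-Bandit SMDPs with explicit coverage rewards, $\mathrm{Gap}_\rho$ is in P for $\rho\le1-1/e$ and NP-hard for larger $\rho$. It is in NP for $\rho\le1-\epsilon$ and PSPACE-complete for $\rho>\alpha(\epsilon)$.*

**Bounded curvature.** With arbitrary dynamics and bounded curvature, there is no intermediate phase.

**Theorem 3.** *On SMDPs of curvature at most $c$, $\mathrm{Gap}_\rho$ is in P for $\rho\le1-c$ and PSPACE-complete for $\rho>1-c$.*

The proof is in Appendix C.

## 5 Consequences for Policy Classes

A *circuit policy* computes each action from the history and random bits using a Boolean circuit. Recurrent networks and transformers of polynomial size and precision give circuit policies of polynomial size.

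**Corollary 2.** *Fix one of the following classes and a constant ratio in the stated range:*

- *all SMDPs, with $\rho>0$;*
- *SMDPs of curvature at most $c$, with $\rho>1-c$;*
- *$\epsilon$-erasure bandits or $\epsilon$-Bandit SMDPs, with $\rho>\alpha(\epsilon)$.*

*If every instance in the class has a circuit policy with $J(\pi)\ge\rho\,\mathrm{OPT}$, of size bounded by a fixed polynomial in the input length, then PSPACE = MA.*

The proof is in Appendix D.4. The corollary places no limit on how the circuit is found. By comparison, a deterministic Markovian policy attains $1-c$, and a fixed action sequence attains $\alpha(\epsilon)$ on erasure bandits. Unless PSPACE = MA, these simple policies already have the best worst-case ratio of all polynomial-size policies in those two settings.

## 6 Related Work

**Submodular MDPs.** The model is due to Wang et al. (2020) and Prajapat et al. (2024). The latter derive hardness from submodular orienteering (Chekuri and Pál, 2005; Halperin and Krauthgamer, 2003), under an assumption about NP. De Santi et al. (2024) give curvature-dependent guarantees and a hardness result for a broader reward class. Rohwedder and Zenklusen (2026) obtain $O(\log H)$-approximate policies with quasi-polynomial descriptions. We know of no earlier PSPACE-hardness of approximation for SMDPs.

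**Submodular maximization.** The NP-hardness at $1-1/e$ is Feige's (1998). Asadpour and Nazerzadeh (2016) attain $1-1/e$ against adaptive policies under matroid constraints, and show that this adaptivity gap is tight when success probabilities are unrestricted. See also Hellerstein et al. (2015). Proposition 1 simulates an adaptive policy on imaginary coins, as in Gupta et al. (2017), but interleaves several simulations.

Under a matroid constraint, curvature $c$ permits the ratio $1-c/e$, up to an arbitrarily small loss (Sviridenko et al., 2017). Lower bounds from that setting therefore cannot show that $1-c$ is tight. The polynomial-time guarantees in our theorems are known, and we include short proofs for completeness.

**Games against nature.** Condon et al. (1997) proved that stochastic satisfiability is PSPACE-hard to approximate within some constant. Arnon et al. (2022) develop this approach further. Papadimitriou et al. (2021) and Braverman et al. (2024) apply it to online matching, again for some constant below one. These results do not identify sharp thresholds.

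Our protocol borrows from Condon et al. the idea of carrying many algebraic claims through every round. The recursion in Appendix C follows Halperin and Krauthgamer. Appendix D draws on Feige's many-prover reduction and on the layered questions of Dinur et al. (2005).

## 7 Conclusion

We located the onset of PSPACE-hardness at $1-c$ for bounded curvature and at $\alpha(\epsilon)$ for erasure bandits with coverage rewards. Without such structure, every constant ratio is PSPACE-hard. For uniform slips, which can themselves earn reward, our classification is incomplete. We have not determined whether the ratios in $(\max\{1-1/e,\,1-\epsilon\},\,\alpha(\epsilon)]$ are in NP.

# Appendix

## A Proofs for the First Two Phases

The convex sequence $\epsilon^Z$ lies on or above the line through its values at $r$ and $r+1$. That is,
$$\epsilon^Z\ \ge\ \epsilon^r(1+rp-pZ)\qquad\text{for every integer }Z\ge0. \tag{1}$$

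We also use a standard sampling inequality. If a random subset $A'\subseteq A$ contains each element with probability at least $\theta$, then for any fixed set $S$,
$$\mathbb E\,F(S\cup A')\ \ge\ (1-\theta)F(S)+\theta F(S\cup A). \tag{2}$$
To see this, order $A$. The marginal gain of each included element is at least its marginal gain over $S$ and all its predecessors in $A$.

**Proof of Proposition 1.** Fix an optimal deterministic policy. For a success pattern $b\in\{0,1\}^H$, let $A(b)$ be the set of pairs it collects.

Give each step $h$ an independent label $i_h$. It equals each of $1,\dots,r$ with probability $p$, and equals $0$ with the remaining probability $1-rp<p$. For $i\ge1$, put $b^i_h=\mathbf 1[i_h=i]$. Put $b^0_h=1$ whenever $i_h=0$. At the other steps, choose $b^0_h$ independently so that overall $\Pr[b^0_h=1]=p$. Every $b^i$ has the distribution of the true coins, so $\mathbb E F(A(b^i))=\mathrm{OPT}$.

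At step $h$, play the action that the policy takes at step $h$ under $b^{i_h}$. This sequence is chosen before any real coin is tossed. Let $C_i$ be the set actually collected at steps with label at most $i$.

Given $b^0$, each element of $A(b^0)$ belongs to $C_0$ with probability $\frac{1-rp}{p}\cdot p$. By (2), $\mathbb EF(C_0)\ge(1-rp)\mathrm{OPT}$. For $i\ge1$, condition on all the imaginary coins and on $C_{i-1}$. Then (2) and monotonicity give
$$\mathbb EF(C_i)\ge\epsilon\,\mathbb EF(C_{i-1})+p\,\mathrm{OPT}.$$
Hence $\mathrm{OPT}-\mathbb EF(C_r)\le rp\,\epsilon^r\,\mathrm{OPT}$. Some fixed sequence is at least as good as this average.

For tightness, take $K$ actions that cover distinct unit-weight items, with $H=\lfloor K/p\rfloor$. Retrying each item until it succeeds collects $(1-o(1))K$. A fixed sequence tries an average item at most $1/p$ times. By (1), its value is at most $\alpha(\epsilon)K$. ∎

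**Proof of Theorem 2, parts 1 and 2.** Let $W$ be the maximum, over action distributions $x_h$ for the steps $h$, of
$$\sum_{\omega}\mathrm{weight}(\omega)\,\min\Big\{1,\ \sum_{h,a}x_h(a)\Pr[\text{step $h$ covers }\omega\mid a]\Big\}.$$
This is a linear program. The action marginals of an optimal policy show that $W\ge\mathrm{OPT}$. Sampling actions independently from an optimal $x$ gives value at least $(1-1/e)W$, because $1-e^{-t}\ge(1-1/e)\min\{1,t\}$. Testing whether $W\ge J_0$ proves part 1.

The value of a fixed action sequence can be computed exactly, one element of $\Omega$ at a time. By Proposition 1, a sequence of value at least $\alpha(\epsilon)J_0$ serves as an NP certificate for every $\rho\le\alpha(\epsilon)$.

For hardness, fix $\delta>0$. Feige (1998) shows that it is NP-hard to distinguish set systems covered by $K$ sets from those in which any $K$ sets cover at most a $1-1/e+\delta$ fraction. We may assume that $K$ exceeds any given constant. Offer all the sets at each of $\lceil(1+\delta)K/p\rceil$ steps, and give the universe total weight one. With probability at least $1-\delta$, the number of successes lies in $[K,(1+2\delta)K]$.

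In the first case, retrying the sets of a cover gives $\mathrm{OPT}\ge1-\delta$. In the second, any $K'\ge K$ sets cover at most $(K'/K)(1-1/e+\delta)$, by (2) applied to a random subfamily of size $K$. Thus $\mathrm{OPT}\le1-1/e+O(\delta)$. ∎

## B A Debate Played Through Erasures

Throughout, $\varphi$ is a quantified Boolean formula of sufficiently large size $n$. For an alphabet $\Sigma$, write $\Sigma_\bot=\Sigma\cup\{\bot\}$.

In a *debate* of length $N$, a player names a symbol $a_u\in\Sigma$ at each step $u=1,\dots,N$. It then sees $z_u$, which is $a_u$ with probability $p$ and $\bot$ otherwise, using a fresh coin. For a distribution $\nu$ on $[N]$, define
$$g(b,b')=\mathbf 1[b=b'\ne\bot]-p\,\mathbf 1[b\ne\bot],\qquad \mathrm{score}(y,z)=\mathbb E_{u\sim\nu}\,g(y_u,z_u).$$
The score measures how much more often than chance the successes claimed by $y$ really occurred. Note that $g\in[-p,1-p]$.

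**Lemma 1.** *Fix $p$, and fix $\eta>0$ with $1/\eta$ an integer. There are finite alphabets $\Sigma_\bot\subseteq\Lambda$, a constant $\gamma_0>0$, and a polynomial-time map from $\varphi$ to $N$, $\nu$ and a list of constraints with the following properties. Each constraint involves two distinct variables. The variables include $1,\dots,N$, which range over $\Sigma_\bot$. The others range over $\Lambda$.*

*(a) If $\varphi$ is true, some strategy ensures that $z$ always extends to an assignment satisfying all constraints.*

*(b) If $\varphi$ is false, then under any strategy $z$ is **typical** with probability at least $1-2^{-n}$. Here typical means that $\nu\{u:z_u\neq\bot\}\ge p-\eta$, and that every assignment $y$ violating less than a $\gamma_0$ fraction of the constraints has $\mathrm{score}(y,z)\le2\eta$.*

The assignment in (b) may be chosen after all the coins are known. The proof uses two published results.

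**Arithmetization** (Shamir, 1992; Shen, 1992). Over any finite field, there are polynomials $f_0,\dots,f_T$ in at most $n$ variables, with $T$ and all degrees polynomial in $n$, such that:

- $f_0$ is the constant truth value of $\varphi$, and $f_T$ can be evaluated in polynomial time.
- For $i<T$, a polynomial-time rule computes $f_i(x)$ from $x$ and the values of $f_{i+1}$ at two points. These points are obtained by setting a specified coordinate of $x$ to $0$ and to $1$.

**Assignment testers** (Dinur, 2007; see also Ben-Sasson et al., 2006). A Boolean circuit can be converted in polynomial time into two-variable constraints on its input bits and on auxiliary variables over a constant alphabet. Every accepted input extends to a satisfying assignment. If an input has relative distance at least $\zeta$ from all accepted inputs, each of its extensions violates an $\Omega(\zeta)$ fraction of the constraints.

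**Proof.** Put $L=4/\eta$ and $R=LT$.

*A protocol that tolerates bad rounds.* A claim $(i,x,b)$ at level $i$ asserts that $f_i(x)=b$. We start with the claim $(0,0,1)$ and never discard claims. Each of $R$ rounds proceeds as follows.

1. For every $i<T$, interpolate a canonical curve $\Gamma_i$ through the at most $2R$ points needed to check the current level-$i$ claims. Use the zero curve if there are none.
2. The prover supplies univariate polynomials $\tilde f_i$, purporting to be $f_{i+1}\circ\Gamma_i$. They must obey the corresponding degree bound $D=\mathrm{poly}(n)$. All level-$i$ claims are checked against $\tilde f_i$.
3. A field element $\xi$ is given as the challenge. The claims $(i+1,\Gamma_i(\xi),\tilde f_i(\xi))$ are added for all $i<T$.

At the end, the level-$T$ claims are checked directly. A record of the protocol is *accepted* if all checks pass. If $\varphi$ is true, the honest prover is accepted for all challenges.

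Call $\xi$ *lucky* if it is a root of some nonzero polynomial $\tilde f_i-f_{i+1}\circ\Gamma_i$. The record preceding the challenge determines at most $TD$ lucky values. Suppose $\varphi$ is false and all checks pass. Each unlucky challenge then raises the highest level that contains a false claim, until that level is $T$. So **an accepted record of a false formula has fewer than $T$ unlucky challenges.**

*Embedding the protocol at $L$ scales.* Let $|\Sigma|\ge16/\eta^2$ be a power of two. Reed–Solomon codes concatenated with the Hadamard code over $\Sigma$ give polynomial-time encodings whose lengths are powers of two, with pairwise agreement at most $2/|\Sigma|\le\eta^2/8$. Any word agrees in more than an $\eta/2$ fraction with fewer than $4/\eta$ codewords. Indeed, by inclusion–exclusion, $4/\eta$ such agreement sets would have a union of density greater than one.

We run $L$ copies of the protocol. Copy $\ell$ uses the field of size $2^{B_\ell}$, whose elements we identify with subsets of $[B_\ell]$. The lengths $B_\ell\ge n^2$ are code lengths, chosen in increasing order so that a codeword of length $B_\ell$ can encode the records of copies $1,\dots,\ell-1$. Since $L$ is constant, all these lengths are polynomial in $n$.

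Round $t$ of the debate consists of blocks $(t,L),(t,L-1),\dots,(t,1)$, in this order. Block $(t,\ell)$ has $B_\ell$ steps. The distribution $\nu$ picks a uniform block and then a uniform step in it.

Let $\mathrm{Acc}$ contain those $y\in\Sigma_\bot^N$ for which there exist $L$ accepted records such that, in every block $(t,\ell)$:

- the set of non-$\bot$ positions of $y$ is the round-$t$ challenge of copy $\ell$;
- on these positions, $y$ agrees with the encoding of the records of copies $1,\dots,\ell-1$, truncated just before their round-$t$ challenges.

If $\varphi$ is true, naming the encodings of the honest records always gives $z\in\mathrm{Acc}$.

*Soundness.* Let $\varphi$ be false, and consider block $(t,\ell)$. For each $\ell'>\ell$, list the messages whose codewords agree with the symbols named in block $(t,\ell')$ in more than an $\eta/2$ fraction. Call $X\subseteq[B_\ell]$ *dangerous* if it is a lucky round-$t$ challenge for copy $\ell$ according to some well-formed listed message.

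There are polynomially many dangerous sets, and they are determined before block $(t,\ell)$ begins. Apply Hoeffding's inequality and a union bound. With probability at least $1-2^{-n}$, every block has a success fraction of at least $p-\eta$, and
$$\text{every dangerous $X$ contains at most } p|X|+\eta B_\ell/2\text{ successes.}\tag{3}$$

Assume this, and suppose that some $y\in\mathrm{Acc}$ has score greater than $\eta$. Fix records witnessing its membership. Call a block *high* if the average of $g(y_u,z_u)$ on it exceeds $\eta/2$. More than $(\eta/2)RL=2R$ blocks are high. In each round, discard the high block of largest scale, if there is one. More than $R=LT$ high blocks remain, so more than $T$ of them have the same scale $\ell$.

Each of these blocks $(t,\ell)$ is preceded by a high block $(t,\ell')$ with $\ell'>\ell$. The witness's message for $(t,\ell')$ is therefore listed. If the challenge of $y$ in $(t,\ell)$ were lucky, it would be dangerous, and (3) would prevent that block from being high. So copy $\ell$ has more than $T$ unlucky challenges, a contradiction. Thus every $y\in\mathrm{Acc}$ has score at most $\eta$.

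*Local constraints.* Build a circuit whose input consists of the witness records and copies of the bits of each $y_u$. Make the number of copies proportional to $\nu(u)$, and large enough that the copies form at least half of the input. The circuit checks that the copies agree and that the records witness $y\in\mathrm{Acc}$.

Apply the assignment tester, and read every copied bit from the single variable $y_u$. Pad any resulting unary constraint with a dummy variable. Part (a) follows. For a sufficiently small constant $\gamma_0$, any assignment violating less than a $\gamma_0$ fraction is within $\nu$-weighted distance $\eta$ of $\mathrm{Acc}$. Its score is therefore at most $2\eta$. ∎

We may assume that every constraint allows at least one pair of values, since otherwise $\varphi$ is evidently false. By duplicating some constraints and halving $\gamma_0$, we may also assume that their number is a power of two. An *incidence* is a pair $(C,x)$, where $x$ is one of the two variables of constraint $C$.

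## C Inapproximability of General SMDPs

**Proof of Theorem 1.** Apply Lemma 1 with $p=1/2$ and $\eta=1/16$. A typical $z$ has $\mathrm{score}(z,z)\ge7/32>2\eta$. Hence all its extensions violate at least a $\gamma_0$ fraction of the constraints. Let $I$ be the number of incidences.

*Dynamics.* The SMDP executes a recursive procedure. Play$(0)$ visits a *leaf state* that records the current call stack. Play$(d)$ has two phases.

1. Go through the variables $x$, starting with $1,\dots,N$. For these first $N$ variables, the agent names a symbol of $\Sigma$, which is erased with probability $1/2$. For the others, it freely names a value. Let $b$ be the result. For each incidence $e$ of $x$, call Play$(d-1)$ with the frame $(e,0,b)$.
2. Go through the constraints $C$. The agent names an allowed pair. For each incidence $e$ of $C$, call Play$(d-1)$ with the frame $(e,1,b')$, where $b'$ is the corresponding value in the pair.

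At each level, the state stores only a program counter and the current value or pair. The number of states and the horizon are thus $n^{O(d)}$. All trajectories have the same length and visit $(2I)^d$ leaf states.

*Reward.* An element $\omega$ assigns a label $(e_\sigma,\chi_\sigma)$ to every binary string $\sigma$ of length less than $d$. Here $e_\sigma$ is an incidence and $\chi_\sigma$ is a map $\Lambda\to\{0,1\}$. A call with frames $(e_1,\sigma_1,b_1),\dots,(e_t,\sigma_t,b_t)$ is *alive* if
$$e_{\sigma_1\cdots\sigma_{i-1}}=e_i\quad\text{and}\quad\chi_{\sigma_1\cdots\sigma_{i-1}}(b_i)=\sigma_i\qquad\text{for all }i\le t.$$
A leaf state covers $\omega$ if its call is alive. Other states cover nothing. For now, let the labels be independent and uniform.

Fix a trajectory. At most one alive call corresponds to each string $\sigma$. It has two candidate children, with frames $(e_\sigma,0,b)$ and $(e_\sigma,1,b')$. If $b=b'$, exactly one of them is alive. If $b\ne b'$, each is alive independently with probability $1/2$.

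*Completeness.* If $\varphi$ is true, the agent follows Lemma 1(a) in every call, so that always $b=b'$. Every $\omega$ is then covered.

*Soundness.* Let $\varphi$ be false. From the viewpoint of one call, the coins of all other calls are private randomness of the player. So with probability at least $1-H2^{-n}$, the transcripts of all calls are typical. In that case, every non-leaf call has $b\ne b'$ on at least a $\gamma_0/2$ fraction of its incidences.

Suppose the two candidate children, if alive, reach an alive leaf with probabilities $X$ and $Y$. They use disjoint labels. Their parent therefore reaches an alive leaf with probability
$$\tfrac12(X+Y)-\tfrac14\mathbf 1[b\ne b']\,XY,$$
which is increasing in $X,Y\in[0,1]$. So the covered fraction is at most $x_d$, where $x_0=1$ and $x_{t+1}=x_t-\gamma_0x_t^2/8$. Since $1/x_{t+1}\ge1/x_t+\gamma_0/8$, we get $x_d\le8/(\gamma_0d)$.

*A small universe.* Now let $\Omega$ be a $d^2$-wise independent family of labelings, with total weight one. Polynomials of degree less than $d^2$ over a field of size $2^dI2^{|\Lambda|}$ give such a family, of size $(2^dI2^{|\Lambda|})^{d^2}$.

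Coverage can be decided by reading only the labels of alive non-leaf calls. Under full independence the expected number of reads is $d$, so more than $d^2$ reads occur with probability at most $1/d$. The event of stopping within $d^2$ reads with the answer "uncovered" has the same probability under both distributions. Our soundness bound thus increases by at most $1/d$, and completeness is unaffected.

For $d\le\mathrm{polylog}(n)$, we obtain $\mathrm{OPT}=1$ if $\varphi$ is true and $\mathrm{OPT}=O(1/d)$ otherwise. A large constant $d$ proves the first assertion. For $d=\lceil\log^a n\rceil$, the reduction takes quasi-polynomial time and $\log H=O(d^{1+1/a})$. A sufficiently large constant $a$ proves the second. ∎

**Proof of Theorem 3.** Use dynamic programming to find the optimal value $W$ for the additive rewards $F(\{s\})$. Submodularity gives $\mathrm{OPT}\le W$. By the curvature bound, the resulting deterministic Markovian policy has value at least $(1-c)W$. Testing whether $W\ge J_0$ therefore solves $\mathrm{Gap}_{1-c}$.

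For hardness, take the construction above and replace its reward by
$$F_c(S)=cF(S)+(1-c)(2I)^{-d}\,\big|S\cap\{\text{leaf states}\}\big|.$$
This is a coverage function, obtained by giving each leaf state a private element. Every leaf state has $F(\{s\})=(2I)^{-d}$, so $F_c$ has curvature at most $c$. On every trajectory, $F_c=1-c+cF$. Its optimum is thus $1$ or at most $1-c+O(1/d)$. ∎

## D The PSPACE Threshold for Erasure Bandits

### D.1 A local test

Take the constraint system of Lemma 1, and consider players $1,\dots,k$. A *query* $w$ has $m$ independent coordinates, each drawn as follows.

- With probability $\lambda$, the coordinate is a *probe*. Draw a variable $x\sim\nu$ and show it to every player.
- Otherwise, draw a uniform incidence $(C,x)$ and a uniform $\theta\in[k]$. Show $x$ to the players $j\le\theta$, and show $C$ to the others.

We condition on the presence of at least one probe. Players are not told which coordinates are probes. Let $w^j$ be the list shown to player $j$. For $i<j$, each $w^j$ leaves at most $3^m$ possibilities for $w^i$.

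A *reply* to $w^j$ gives a value for each variable shown and an allowed pair for each constraint shown. Together with $w$, it determines a vector $y^j\in\Lambda^m$ of values for the $m$ variables drawn. Finally, let $\kappa$ be a uniformly random probe coordinate, and let $u$ be its variable.

**Lemma 2.** *Given $p,\eta,k$ and $\beta>0$, there are constants $\lambda$ and $m$ with the following property. Let $z$ be typical, let $j<j'$, and let these two players reply by arbitrary functions of their own lists. With probability at least $1-\beta$ over $w$,*
$$y^j\ne y^{j'}\qquad\text{or}\qquad \mathbb E_\kappa\, g(y^j[\kappa],z_u)\le3\eta .$$

We use the concentration bound of Rao (2011) in the following form. Fix $v$, a margin $\beta'>0$ and a bound on the number of answers. Consider any two-player one-round game of value at most $v$ with that many answers. The probability of winning at least $(v+\beta')m$ of $m$ parallel copies tends to zero as $m\to\infty$, uniformly over such games and over all strategies.

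**Proof.** Choose a positive rational $\lambda\le\min\{1/2,\gamma_0/(4k)\}$. We define a game on one coordinate. Player $j$ receives its item. Player $j'$ receives its item, a flag saying whether the coordinate is a probe, and an independent coin that is heads with probability $p$.

- Outside probes, they lose exactly when $j$ holds $x$, $j'$ holds $C$, and their values for $x$ differ.
- In a probe, let $b$ be the answer of $j$. If $b\ne\bot$, they win exactly when $b=z_x$. If $b=\bot$, they win exactly when the coin is heads.

A probe is thus won with probability $p+g(b,z_x)$.

A deterministic strategy of $j$ defines an assignment. If it violates at least a $\gamma_0$ fraction of the constraints, the players lose with probability at least $(1-\lambda)\gamma_0/(2k)\ge\lambda$. Otherwise its score is at most $2\eta$. In both cases, the winning probability is at most
$$v=1-\lambda+\lambda(p+2\eta).$$

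Now use the given reply functions in $m$ parallel copies, ignoring the flags and coins. Consider the event that the conclusion of the lemma fails. On this event, every non-probe is won. Given $w$, the probes are won independently, with average probability greater than $p+3\eta$.

By Hoeffding's inequality, with probability $1-o(1)$ the number of probes is $(\lambda+o(1))m$ and the number of wins is within $o(m)$ of its conditional mean. So, outside an event of probability $o(1)$, failure implies at least $(v+\lambda\eta/2)m$ wins. By Rao's bound, failure has probability $o(1)$. For large $m$, conditioning on the presence of a probe at most doubles this probability. ∎

### D.2 Coverage on a marked forest

Let $0<\delta\le1/2$, and consider a rooted forest of depth at most $(1-\delta)M$, whose roots have depth one. Independently *mark* each node $v$ of depth $t$ with probability $\mu_v=1/(M-t+1)$. A node *fires* if it is marked and none of its proper ancestors is.

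A telescoping product shows that every node fires with probability exactly $1/M$. On any downward path, at most one node fires.

**Lemma 3.** *Suppose $\Delta:=p\delta^3M\ge1$. Let $U$ be a set of at most $M/p$ nodes such that every downward path $P$ satisfies*
$$|U\cap P|\le p|P|+\Delta-1. \tag{4}$$
*Then*
$$\Pr[\text{no node of $U$ fires}]\ \ge\ \epsilon^r\Big(1+rp-\frac{|U|}{(1-\delta)M}\Big)-\delta. \tag{5}$$

**Proof.** *Decomposition.* Repeatedly remove a downward path that starts at a root of the remaining forest and contains at least $\delta^2M$ nodes of $U$. At most $1/(p\delta^2)$ paths are removed, and their union $Q$ is closed under taking ancestors. Put $U_0=U\setminus Q$. Every node of $U_0$ has fewer than $\delta^2M$ ancestors in $U_0$.

*Smoothing.* Suppose each node $v$ is *retained* with probability $\theta_v$, independently of everything else. Let $\Phi(\theta)$ be the probability that no retained node fires. We want to bound $\Phi(\mathbf 1_U)$ from below.

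Starting from $\theta=\mathbf 1_U$, process the removed paths one at a time. Let $P=(v_1,\dots,v_\ell)$ be the current path, and put $n_P=|U\cap P|$. Define $\theta'$ to be $p$ on the first $\min\{\ell,\lfloor n_P/p\rfloor\}$ nodes of $P$, zero on the rest of $P$, and unchanged elsewhere.

On the first $t$ nodes of $P$, the sum of $\theta$ is at most $\min\{n_P,\,pt+\Delta-1\}$. The sum of $\theta'$ is at least $\min\{n_P-1,\,pt\}$. So every prefix sum of $\theta-\theta'$ is at most $\Delta$.

Let $G$ be the event that no retained node outside $P$ fires, and put $\psi_t=\Pr[G\mid v_t\text{ fires}]$. Since firing events on $P$ are disjoint,
$$\Phi(\theta)=\Pr[G]-\frac1M\sum_t\theta_{v_t}\psi_t .$$

The sequence $\psi_t$ is nonincreasing. To see this, fix all marks off the path from the root to $v_\ell$. Given that $v_t$ fires, a node off that path fires exactly when three conditions hold: it is marked, none of its proper ancestors off the path is marked, and it is not a descendant of $v_t$. The set of such nodes grows with $t$.

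Summation by parts now gives $\Phi(\theta')-\Phi(\theta)\le\Delta/M$. After all paths are processed, the final vector $\theta^*$ therefore satisfies
$$\Phi(\mathbf 1_U)\ge\Phi(\theta^*)-\frac{\Delta}{p\delta^2M}=\Phi(\theta^*)-\delta .$$

*An integer-valued count.* Let $Q'\subseteq Q$ be the set of nodes where $\theta^*=p$. Then $|Q'|\le|U\cap Q|/p$. Condition on all marks outside $U_0$. This determines the number $X$ of firing nodes in $Q'$.

Call $v\in U_0$ *exposed* if none of its ancestors outside $U_0$ is marked. Only exposed nodes of $U_0$ can fire. Let $Z$ be $X$ plus an independent Bernoulli$(\mu_v/p)$ variable for each exposed $v$. This is well defined because $\mu_v\le1/(\delta M)\le p$. Then
$$\Phi(\theta^*)\ \ge\ \mathbb E\Big[\epsilon^X\prod_{v\text{ exposed}}(1-\mu_v)\Big]=\mathbb E\,\epsilon^Z.$$

For $v\in U_0$, its proper ancestors in $U_0$ are all unmarked with probability at least $1-\delta^2M/(\delta M)=1-\delta$. Since $v$ fires with probability $1/M$, we get $\mu_v\Pr[v\text{ exposed}]\le1/((1-\delta)M)$. Also $\mathbb EX=|Q'|/M$. Hence $p\,\mathbb EZ\le|U|/((1-\delta)M)$, and (1) completes the proof. ∎

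### D.3 Proof of Theorem 2, part 3

**Constants.** Fix a small rational $\delta>0$. Apply Lemma 1 with $\eta\le p^2\delta^3/8$. Choose $k$ so that $M=pk$ and $\delta M$ are integers, and so large that
$$\Delta=p\delta^3M\ge6,\qquad k^3e^{-2\eta^2k}\le\delta/2,\qquad\Pr[\mathrm{Bin}(k,p)<(1-\delta)M]\le\delta.$$
Apply Lemma 2 with $\beta=\delta/(2k^3)$. None of these choices depends on $\varphi$.

**Time steps and actions.** A *test* consists of $k$ independent samples $(w_i,\kappa_i,u_i)$ from Appendix D.1. The *context* of player $j$ is
$$q_j=(w_1^j,\dots,w_{j-1}^j).$$
Contexts of two players are *compatible* if they occur together in some test. For $i<j$, each context of $j$ is compatible with at most $3^{mk}$ contexts of $i$.

The bandit has one step $(j,q,u)$ for every player $j$, every context $q$ of $j$, and every $u\in[N]$. Steps are ordered lexicographically. An action at step $(j,q,u)$ consists of:

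- a symbol $a\in\Sigma$;
- for every $i<j$ and every context $q'$ of $i$ compatible with $q$, a reply to the $i$-th list in $q$, indexed by $(i,q')$.

The number of actions is bounded by a constant. Duplicating actions makes it the same at every step. The symbols named at the steps $(j,q,\cdot)$ form a debate, whose transcript we denote by $z^{j,q}$.

**Reward.** Form a forest whose nodes are the sequences
$$(b_1,y_1,\dots,b_{j-1},y_{j-1},b_j),\qquad j\le k,\quad b_i\in\Sigma_\bot,\quad y_i\in\Lambda^m,\quad b_j\ne\bot,$$
ordered by the prefix relation. The depth of a node is the number of its symbols $b_i\neq\bot$. Delete all nodes deeper than $(1-\delta)M$, and mark the rest as in Appendix D.2.

A test *selects* the $k$ steps $(j,q_j,u_j)$. Consider an action, with symbol $a$, at the selected step of player $j$. For each $i<j$, its reply indexed by $(i,q_i)$ determines, together with $w_i$, a vector $y_i^j\in\Lambda^m$. Put $b_i^j=y_i^j[\kappa_i]$. The action *names* the node
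$$v_j=(b_1^j,y_1^j,\dots,b_{j-1}^j,y_{j-1}^j,a).$$

Let $\Omega$ consist of all pairs (test, marking), weighted by their probabilities. A successful action covers such a pair if the test selects its step and the named node is undeleted and fires. There are polynomially many tests and constantly many markings. The whole instance can therefore be written in polynomial time.

**Completeness.** Suppose $\varphi$ is true. Play every debate as in Lemma 1(a), and extend each finished transcript $z^{i,q}$ to a satisfying assignment. Give all later replies indexed by $(i,q)$ according to that assignment.

For any test, the vectors $y_i^j$ then do not depend on $j$, and $b_i^j=z^{i,q_i}_{u_i}$. So the successful selected steps name nodes at depths $1,2,\dots$ on a single path. Their firing events are disjoint, which gives
$$\mathrm{OPT}\ge\frac{\mathbb E\min\{\mathrm{Bin}(k,p),(1-\delta)M\}}{M}\ge1-2\delta.$$

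**Soundness.** Suppose $\varphi$ is false, and fix any policy. For large $n$, all the polynomially many transcripts are typical with probability at least $1-\delta$. Fix such a run, including the actions chosen at failed steps, and draw a random test. Let $U$ be the set of undeleted nodes named at successful selected steps. We claim that (4) holds with probability at least $1-\delta$.

For $i<j$, put $g_i^j=g(b_i^j,z^{i,q_i}_{u_i})$, and let $\bar g_i^j$ be its average over $\kappa_i$.

First take $i<j<j'$, and fix all samples except the $i$-th. This fixes $q_i$. The selected steps of $j$ and $j'$ depend on the remaining sample only through $w_i^j$ and $w_i^{j'}$, respectively. So Lemma 2 applies. By a union bound, except with probability $\delta/2$,
$$y_i^j=y_i^{j'}\ \Longrightarrow\ \bar g_i^j\le3\eta\qquad\text{for all }i<j<j'. \tag{6}$$

Next fix $j$, all the queries $w_1,\dots,w_k$, and $\kappa_j$. This fixes all contexts and all vectors $y_i^j$. The variables $g_i^j$ for $i<j$ are now independent, because each depends only on $\kappa_i$. By Hoeffding's inequality and a union bound, except with probability $\delta/2$,
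$$\sum_{i_0\le i<j}(g_i^j-\bar g_i^j)\le\eta k\qquad\text{for all }i_0<j. \tag{7}$$

Assume (6) and (7). Paths with at most two nodes of $U$ satisfy (4), so let $P$ contain at least three. Let $v_{i_0}$ be the highest of them, $v_j$ the second deepest and $v_{j'}$ the deepest. Since $v_j$ is a prefix of $v_{j'}$, the hypothesis of (6) holds for all $i<j$. Thus
$$\sum_{i_0\le i<j}g_i^j\le4\eta k.$$
The indices in this sum with $b_i^j\ne\bot$ correspond to distinct nodes of $P$. Moreover, every node $v_i\in U\cap P$ above $v_j$ has $b_i^j=z^{i,q_i}_{u_i}\ne\bot$. The definition of $g$ now gives
$$|U\cap P|-2-p|P|\le4\eta k\le\Delta/2.$$
Since $\Delta\ge6$, this proves (4) and the claim.

Finally, average over both the run and the test. We always have $|U|\le k=M/p$, and $\mathbb E|U|\le pk=M$. Lemma 3 applies except with probability $2\delta$. The right side of (5) is always at most one, by (1) with $Z=0$. Hence the expected uncovered weight is at least
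$$\epsilon^r\Big(1+rp-\frac1{1-\delta}\Big)-3\delta\ \ge\ rp\,\epsilon^r-5\delta .$$
So $\mathrm{OPT}\le\alpha(\epsilon)+5\delta$. Given $\rho>\alpha(\epsilon)$, choose $\delta$ with $\alpha(\epsilon)+5\delta<\rho(1-2\delta)$, and set $J_0=1-2\delta$. ∎

### D.4 Proofs of the corollaries

**Proof of Corollary 1.** The linear program in Appendix A applies unchanged. For membership in NP, take a state sequence of maximum reward, which is at least OPT. By (2), aiming at this sequence yields at least $(1-\epsilon)\mathrm{OPT}$. The value of any action sequence can again be computed exactly in polynomial time.

For both hardness statements, start from our erasure instances, whose rewards lie in $[0,1]$. Add states that cover nothing until $|\mathcal V|-1\ge H|\mathcal A|/\delta$, where $\mathcal A$ is the original action set. Then use uniform slips.

The optimum does not decrease, since the agent can treat every slip as an erasure. Conversely, an erasure policy can simulate any policy for the new instance. It draws the slip destinations itself and replaces each aim at an empty state by an arbitrary action. With probability at least $1-\delta$, no simulated slip reaches a rewarding state. So the optimum increases by at most $\delta$. ∎

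**Proof of Corollary 2.** In each reduction, trajectory rewards lie in $[0,1]$. Choose the constants so that $\rho$ times the completeness value exceeds the soundness value by a positive constant.

Merlin sends a circuit of the promised size. Arthur replaces illegal outputs by a default action and estimates the circuit's value by simulating episodes. If $\varphi$ is true, some circuit exceeds the soundness value by that constant. If $\varphi$ is false, no policy exceeds the soundness value. Hence PSPACE $\subseteq$ MA, and the reverse inclusion always holds. ∎
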